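\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Adv}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\dbar}{\bar{\partial}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Quantum Illumination Advantage for Target Classification with Imperfect Idler Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum illumination (QI) identifies a distant target by sending part of an entangled state toward it and storing the other part, the idler, until the echo returns. With ideal storage, its error exponent can reach four times that of coherent light. We determine how much of this advantage survives imperfect storage, optimizing over all probes, idler encodings and receivers, with classical feedback allowed. The setting is a finite library of known targets, lit through one spatial mode, in the successive limits of high loss, low brightness and high thermal noise. For a passive pure-loss store of efficiency $\eta$, the optimal advantage is exactly $4$ when $\eta>1/2$, exactly $4\eta$ when $1/4\le\eta\le1/2$, and exactly $1$ when $\eta\le1/4$. In this regime, therefore, no probe and no error-correcting code keeps any advantage past 6~dB of storage loss. The result follows from a formula for the advantage with arbitrary finite-dimensional storage channels. For a noiseless store limited to $q$ qubits per transmitted photon, the advantage is at most $1+0.37q$, and it is at least $1+0.29q$ when $q\le6$. The converses rest on a non-asymptotic error bound that allows entanglement across any number of signal modes.
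\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{ntanglement} can improve stand-off sensing even when loss and noise destroy it. In 2008, Tan et al.~\cite{Tan08} found that two-mode squeezed vacuum (TMSV) detects a weak reflector in a bright background with four times the error exponent of a coherent state of equal energy. Receivers attaining half of this exponent \cite{Guh09}, and then all of it \cite{Zhu17,Shi22}, came next. In 2020, Nair and Gu \cite{Nair20} showed that no other probe does better in that regime. In 2024, Cox, Zhuang, Shapiro and Guha \cite{Cox24} extended the fourfold TMSV advantage from detection to classification among arbitrary known targets.

These results assume that the idler is stored perfectly during the round trip, which is one of the main obstacles to a quantum radar. With storage efficiency $\eta$ the TMSV advantage falls to $4\eta$, so a delay line limits the useful range \cite{Bar15,Sha20,Kar23}. Kim et al.~\cite{Kim23} studied Gaussian probes with lossy storage and found that squeezing the idler is no remedy. To our knowledge, it has remained open whether non-Gaussian probes or coded idlers escape this limit. Zero quantum capacity does not settle the question, since TMSV keeps an advantage for $1/4<\eta\le1/2$. For a different task, quantum learning, an exponential advantage survives any memory loss short of total \cite{Chen26}. The size of the memory raises a second question. TMSV stores one idler photon for each photon sent, although the radar learns only a few bits. Could a small register be enough?

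In this paper we answer both questions for the target model of \cite{Cox24}, in the limit of high loss, low brightness and high noise. We allow every probe, every receiver and classical feedback to the transmitter. For a passive lossy line the optimal advantage is $\max\{1,4\eta\}$ up to $\eta=1/2$, where it jumps from $2$ to $4$ (Theorem~\ref{th:loss}). Below 3~dB of loss, coding restores everything, and from 3~dB onward it gains nothing. This is a case of a formula for general storage channels (Theorem~\ref{th:store}). For a noiseless register, doubling the coherent-state exponent takes at least $2.7$ stored qubits per transmitted photon, and $3.5$ are enough (Theorem~\ref{th:size}). We do not determine the exact constant in this last trade-off.

The protocols that attain these values are built from known ingredients, and the difficulty lies in the converses. A perturbative expansion applies to a fixed probe, whereas a good code may grow as the target becomes weaker. Fidelity bounds apply to all probes, but they can lose a factor of two in the exponent, which would hide the thresholds. We start instead from the description in \cite{Cox24} of a target as a vector of sorted-mode amplitudes. After adding one fictitious mode, any two targets become unit vectors at a small angle. The overlap of the received states is then the Gaussian noise stability of a matrix-valued function, and Jensen's inequality bounds it for all probes at once (Theorem~\ref{th:oneshot}). Storage loss is then controlled by the spectrum of the Kneser graph, and storage size by an entropy identity.

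\section{Problem Setup}\label{sec:setup}
The target is drawn uniformly from a known finite library $S$ with $|S|\ge2$. The transmitter uses one spatial mode and up to $M$ temporal modes. The receiver sorts each returned temporal mode into $n$ spatial modes. Following \cite{Cox24}, target $i$ has a round-trip transmissivity $\kappa^{(i)}$ and a unit vector $C^{(i)}\in\C^n$ of mode coefficients. Put
\begin{gather*}
K_i=\sqrt{\kappa^{(i)}}\,C^{(i)},\qquad \kappa=\max_i\kappa^{(i)},\\
\Delta=\min_{i\ne j}\|K_i-K_j\|>0.
\end{gather*}
An absent target is the case $K_i=0$. The temporal modes pass independently through the channel that maps a coherent state $|\alpha\rangle$ to the state with $P$-function
\begin{equation}
\CN\big(\alpha K_i,\;N_B(I-K_iK_i^\dagger)\big).\label{eq:channel}
\end{equation}
Here $\CN$ is the circular complex Gaussian law with the given mean and covariance, and $N_B$ is the background brightness. The term $K_iK_i^\dagger$ is the target's thermal shadow.

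A \emph{store} is a nonempty family $\mathfrak S$ of channels between finite-dimensional systems. A \emph{protocol} proceeds in rounds. In each round the transmitter reads the classical record so far. It chooses a number $m\ge1$ of signal modes, a channel $\Nc\in\mathfrak S$, and a fresh joint state of those modes and the input of $\Nc$. This state, the \emph{probe}, is arbitrary, so it includes any encoding of the idler. We write $\bar n$ for its mean total number of signal photons.

The receiver obtains the returned light and the output of $\Nc$. It applies any instrument with countably many outcomes to these systems and to whatever it has kept from earlier rounds. The outcome joins the record. The receiver thus has an ideal quantum memory, but only classical data flow back to the transmitter. Along every record we require
\begin{equation}
\textstyle\sum m\le M,\qquad \sum\bar n\le E:=MN_S .\label{eq:budget}
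\end{equation}
The final record determines the guess. Let $P_e$ be the infimum of the error probability over all protocols.

Two kinds of storage receive special attention.
\begin{itemize}
\item The \emph{lossy line} applies pure loss of transmissivity $\eta$ to any finite number of idler modes, with no limit on their energy.
\item The \emph{register} stores a system of any finite dimension $d$ perfectly, subject to $\sum\log_2d\le qE$ along every record. A qubit used in several rounds is counted each time.
\end{itemize}

We may assume that every probe has bounded photon number. Indeed, the local channel that replaces the part above a high cutoff by vacuum changes a probe arbitrarily little in trace norm and raises no budget, and there are at most $M$ rounds. Applied to the idler, the same cutoff makes the lossy line a family of finite-dimensional channels.

The benchmark is the coherent-state exponent per mode \cite{Cox24},
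\begin{equation}
\xi_C=\frac{N_S\Delta^2}{4N_B}.
\end{equation}
The \emph{optimal advantage} is
\begin{equation}
\Adv=\lim_{N_B\to\infty}\,\lim_{N_S\to0}\,\lim_{\kappa\to0}\,\lim_{M\to\infty}\frac{-\ln P_e}{M\xi_C},\label{eq:adv}
\end{equation}
where $\kappa\to0$ rescales all the $K_i$ by a common factor. Our upper bounds hold with $\limsup$ at every stage, and our lower bounds hold with $\liminf$. The optimization precedes the limits, so the probes and codes may depend on all the parameters.

\section{State of the Returned Light and the Stored Idler}\label{sec:state}
We first fix notation for the idler. Let $F\ge0$ be a matrix with eigenvalues $p_j$, and let $X$ have entries $X_{jk}$ in its eigenbasis. With $0/0=0$, define
\begin{equation}
\begin{aligned}
G_F(X)&=\sum_{j,k}\frac{4|X_{jk}|^2}{(\sqrt{p_j}+\sqrt{p_k})^2},\\
R_F(X)&=\sum_{j,k}\frac{|X_{jk}|^2}{p_k}.
\end{aligned}
\end{equation}
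The form $G$ is the Wigner--Yanase metric, which governs the Chernoff exponent of nearby states \cite{Aud07,Grace22}. Optimizing entry by entry gives
\begin{multline}
G_F(X)=\sup_O\Big\{2\operatorname{Re}\Tr O^\dagger X\\
-\tfrac14\big\|\sqrt F\,O+O\sqrt F\big\|_2^2\Big\},\label{eq:Gvar}
\end{multline}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. In particular, $G$ is lower semicontinuous in $(F,X)$.

For vectors $\Psi,\Phi$ of the store's input and a reference system, write $[\Phi,\Psi]=\Tr_{\rm ref}|\Phi\rangle\langle\Psi|$. Our figure of merit for a store is
\begin{equation}
\Lambda(\mathfrak S)=\sup_{\Nc\in\mathfrak S}\;\sup_{\Psi,\Phi\ne0}
\frac{G_{\Nc[\Psi,\Psi]}\big(\Nc[\Phi,\Psi]\big)}{\|\Phi\|^2}.\label{eq:Lambda}
\end{equation}
The ratio is unchanged when either vector is rescaled. For every channel,
\begin{equation}
R_{\Nc[\Psi,\Psi]}\big(\Nc[\Phi,\Psi]\big)\le\|\Phi\|^2 .\label{eq:R}
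\end{equation}
To see this, dilate $\Nc$, absorb its environment into the reference, and view the vectors as matrices. The left side becomes $\Tr\Phi\Pi\Phi^\dagger$, where $\Pi=\Psi^\dagger(\Psi\Psi^\dagger)^{-1}\Psi$ is a projector and the inverse is taken on the support. Since $G\le4R$, and $\Phi=\Psi$ gives the ratio $1$, we have $1\le\Lambda\le4$.

Now fix one round and purify its probe to $|\psi\rangle$. Let $\gamma$ denote the standard complex Gaussian measure in any dimension. For $z\in\C^m$ define
\begin{equation}
\Psi(z)=\langle0|e^{\sum_\ell\bar z_\ell\hat a_\ell}|\psi\rangle,\qquad
f(z)=\Nc[\Psi(z),\Psi(z)],
\end{equation}
where the $\hat a_\ell$ and the vacuum bra act on the signal. The matrix-valued polynomial $f$ is the density, relative to $\gamma$, of the joint state of the stored idler and a heterodyne measurement $z$ of the signal.

Write $\dbar_\ell=\partial/\partial\bar z_\ell$. The map $\psi\mapsto\Psi$ is an isometry into $L^2(\gamma)$ that sends $\hat a_\ell\psi$ to $\dbar_\ell\Psi$, and $\Psi$ depends on $\bar z$ alone. Therefore
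\begin{equation}
\dbar_\ell f=\Nc[\dbar_\ell\Psi,\Psi],\qquad
\sum_\ell\int\|\dbar_\ell\Psi\|^2d\gamma=\bar n.\label{eq:energy}
\end{equation}
Applying \eqref{eq:Lambda} at each $z$ yields
\begin{equation}
J(f):=\sum_\ell\int G_f(\dbar_\ell f)\,d\gamma\;\le\;\Lambda(\mathfrak S)\,\bar n .\label{eq:J}
\end{equation}
We also use the blurred outcome $\sqrt t\,z+\sqrt{1-t}\,z'$, with $z'\sim\gamma$ independent. Its joint density with the idler is
\begin{equation}
f_t(z)=\int f\big(\sqrt t\,z+\sqrt{1-t}\,z'\big)\,d\gamma(z').\label{eq:ft}
\end{equation}

For any density $f$ and any $k\in\C^n$ with $\|k\|<1$, let $\mathsf Y(f,k)$ be the following classical--quantum state. Draw $z$ and the idler from $f$. Keep the idler and the vectors
\[
y_\ell\sim\CN(z_\ell k,\;I-kk^\dagger),\qquad \ell=1,\dots,m,
\]
drawn independently given $z$, and discard $z$.

The received state can be simulated from two states of this kind. Assume that
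\begin{equation}
N_B\ge1,\qquad 0<\delta\le\tfrac12,\qquad \kappa\le\delta^2/20,\label{eq:range}
\end{equation}
and take any $t\in[\delta,1]$. Put $\theta=10\kappa/\delta\le1/4$, and let $g$ be the scalar density of $\CN(0,(1-\theta)I_m)$ relative to $\gamma$. The two states are
\begin{equation}
\mathsf Y\Big(f_t,\frac{K_i}{\sqrt{t(1-\delta)N_B}}\Big)
\quad\text{and}\quad
\mathsf Y\Big(g,\frac{K_i}{\sqrt{\theta\delta}}\Big),\label{eq:two}
\end{equation}
taken independently. Call their classical parts $y$ and $y'$. In temporal mode $\ell$, prepare the coherent state of amplitude $\sqrt{(1-\delta)N_B}\,y_\ell+\sqrt{\delta N_B}\,y'_\ell$.

For a coherent input $\alpha$, the covariance of $y_\ell$ is $I$, and $y'_\ell\sim\CN(0,I-K_iK_i^\dagger/\delta)$. The prepared amplitude therefore has the law \eqref{eq:channel}. Channels that agree on coherent states are equal. Hence, for every probe, the returned light and the stored idler are obtained from \eqref{eq:two} by a channel that does not depend on $i$.

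\section{Non-perturbative Analysis of the Error Probability}\label{sec:converse}
For positive trace-class operators $\rho=\sum p_j|u_j\rangle\langle u_j|$ and $\sigma=\sum q_k|v_k\rangle\langle v_k|$, let $\mu_{\rho,\sigma}$ be the measure on the real line that places mass
\[
\sqrt{p_jq_k}\,|\langle u_j|v_k\rangle|^2\quad\text{at}\quad L=\ln(p_j/q_k).
\]
This is the geometric mean of the Nussbaum--Szko{\l}a distributions \cite{NS09}, indexed by their log-likelihood ratio. For classical--quantum states we also integrate over the classical variable. Under tensor products these measures convolve.

Say that a pair of states has \emph{strength at most $\zeta$} if its measure is symmetric under $L\mapsto-L$ and
\begin{equation}
\int e^{\mathrm i\tau L}d\mu(L)\ge e^{-(1+4\tau^2)\zeta}\quad\text{for all real }\tau.\label{eq:strength}
\end{equation}

\subsection{Strength of one round}
Let $f$ be a smooth matrix-valued density with $J(f)<\infty$, and let $\|k_1\|^2,\|k_2\|^2\le\epsilon<1/5$. We show that $\mathsf Y(f,k_1)$ and $\mathsf Y(f,k_2)$ are marginals of a pair with strength at most
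\begin{equation}
\zeta=\frac{\|k_1-k_2\|^2J(f)}{4(1-5\epsilon)}.\label{eq:zeta}
\end{equation}

Put $c_i=\sqrt{1-\|k_i\|^2}$ and $k_1^\dagger k_2=a+\mathrm ib$. Extend the $k_i$ to unit vectors $e_1=(k_1,c_1)$ and $e_2=(k_2,e^{\mathrm i\phi}c_2)$ in $\C^{n+1}$. Since $c_1^2c_2^2-b^2\ge1-2\epsilon$, we can choose $\phi$ so that
\[
r:=e_1^\dagger e_2=a+\sqrt{c_1^2c_2^2-b^2}\ \ge\ 1-3\epsilon .
\]
Rationalizing and using the Cauchy--Schwarz inequality,
\begin{align*}
1-r&=\frac{\|k_1-k_2\|^2+|k_1^\dagger k_2|^2-\|k_1\|^2\|k_2\|^2}{1-a+\sqrt{c_1^2c_2^2-b^2}}\\
&\le\frac{\|k_1-k_2\|^2}{2(1-2\epsilon)} .
\end{align*}
It follows that
\begin{equation}
-\ln r\le\frac{1-r}{r}\le\frac{\|k_1-k_2\|^2}{2(1-5\epsilon)}.\label{eq:r}
\end{equation}

Given $z$, draw $Z_\ell\sim\CN(z_\ell e_i,I-e_ie_i^\dagger)$ in $\C^{n+1}$. The first $n$ coordinates have the law of $y_\ell$. The component along $e_i$ equals $z_\ell$, and the orthogonal components are standard Gaussians. So $Z$ and the idler have joint density $f(e_i^\dagger Z)$ relative to $\gamma$. These two states, for $i=1,2$, form the required pair.

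Under $\gamma$, the vectors $z^{(1)}=e_1^\dagger Z$ and $z^{(2)}=e_2^\dagger Z$ are standard Gaussians in $\C^m$ with real correlation $r$. They are exchangeable, so $\mu$ is symmetric. With $h_\tau=f^{1/2+\mathrm i\tau}$,
\begin{equation}
\begin{aligned}
\int e^{\mathrm i\tau L}d\mu&=\E\Tr h_\tau(z^{(2)})^\dagger h_\tau(z^{(1)})\\
&=\langle h_\tau,r^{\mathsf D}h_\tau\rangle .
\end{aligned}\label{eq:mehler}
\end{equation}
The last step is Mehler's formula. Here $\mathsf D\ge0$ is the Ornstein--Uhlenbeck operator on $L^2(\gamma)$, which multiplies each Hermite polynomial by its degree. We use two standard expressions for its quadratic form \cite{Jan97}:
\begin{align}
\langle h,\mathsf Dh\rangle&=\lim_{r\uparrow1}\frac{\E\|h(z^{(1)})-h(z^{(2)})\|_2^2}{2(1-r)},\label{eq:form1}\\
\langle h,\mathsf Dh\rangle&=2\sum_\ell\int\|\dbar_\ell h\|_2^2\,d\gamma .\label{eq:form2}
\end{align}
The first holds for all $h\in L^2(\gamma)$, and the second for smooth Hermitian $h\in L^2(\gamma)$. The form is lower semicontinuous.

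For $\varepsilon>0$, the entries of $\dbar_\ell\sqrt{f+\varepsilon I}$ in the eigenbasis of $f$ are $(\dbar_\ell f)_{jk}/(\sqrt{p_j+\varepsilon}+\sqrt{p_k+\varepsilon})$. Using \eqref{eq:form2} and letting $\varepsilon\to0$ gives $\langle h_0,\mathsf Dh_0\rangle\le J(f)/2$.

Next, $x\mapsto x^{1+2\mathrm i\tau}$ has Lipschitz constant $\sqrt{1+4\tau^2}$ on $[0,\infty)$. It has the same constant on positive matrices in the Hilbert--Schmidt norm, as one sees by taking matrix elements between the two eigenbases. By \eqref{eq:form1},
\[
\langle h_\tau,\mathsf Dh_\tau\rangle\le(1+4\tau^2)J(f)/2 .
\]
Finally, $\|h_\tau\|^2=\int\Tr f\,d\gamma=1$. Jensen's inequality for the spectral measure of $\mathsf D$ gives
\[
\langle h_\tau,r^{\mathsf D}h_\tau\rangle\ge r^{\langle h_\tau,\mathsf Dh_\tau\rangle}\ge r^{(1+4\tau^2)J(f)/2}.
\]
Together with \eqref{eq:r} and \eqref{eq:mehler}, this proves \eqref{eq:zeta}.

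Label the closest two targets $1$ and $2$, and apply \eqref{eq:zeta} to both states in \eqref{eq:two}. For the first we can take $\epsilon=\delta/10$. For the second we can take $\epsilon=1/10$, and direct calculation gives $J(g)=m\theta^2/(1-\theta)$. The two strengths are at most
\begin{equation}
\frac{\Delta^2\,J(f_t)/t}{4(1-\delta)^2N_B}\qquad\text{and}\qquad\frac{10\Delta^2\kappa m}{\delta^2}.\label{eq:round}
\end{equation}

\subsection{Combining the rounds}
For real $b$, define
\[
H_b(\rho,\sigma)=\int\frac{d\mu_{\rho,\sigma}(L)}{2\cosh(L/2-b)} .
\]
Minimizing over each matrix element $\langle u_j|O|v_k\rangle$ shows that
\begin{multline*}
H_b(\rho,\sigma)=\inf_O\big\{e^{-b}\Tr\rho\,OO^\dagger\\
+e^{b}\Tr\sigma(I-O)^\dagger(I-O)\big\}.
\end{multline*}
By the Schwarz inequality for unital completely positive maps, $H_b$ cannot decrease under a channel. This is the known monotonicity of Petz's harmonic-mean quasi-entropy \cite{Petz86}, whose role in hypothesis testing is developed in \cite{Cheng26}. It is also additive over classical records.

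Fix $s>0$ and average over a real Gaussian $b$ of mean zero and variance $s^2$:
\begin{gather*}
U(\rho,\sigma)=\E\,H_b(\rho,\sigma)=\int\chi\,d\mu_{\rho,\sigma},\\
\chi(L)=\E\,\frac1{2\cosh(L/2-b)} .
\end{gather*}
Jensen's inequality and $2\cosh x\ge e^{\pm x}$ give
\begin{equation}
\chi(0)\ge\tfrac12e^{-s^2/2},\qquad \chi(L)\le e^{s^2/2}e^{-|L|/2}.\label{eq:chi}
\end{equation}
Substituting $b'=L/2-b$ shows that $e^{L^2/8s^2}\chi(L)$ is a positive mixture of exponentials in $L$. It is therefore log-convex, which implies
\begin{equation}
\tfrac12\big[\chi(L_0+L)+\chi(L_0-L)\big]\ge\chi(L_0)\,e^{-L^2/8s^2}.\label{eq:logconvex}
\end{equation}
Also, $e^{-L^2/8s^2}=\E\,e^{\mathrm i\tau L}$ for a centered Gaussian $\tau$ of variance $1/4s^2$. Suppose that $(\rho',\sigma')$ has strength at most $\zeta$. Symmetry, \eqref{eq:logconvex}, \eqref{eq:strength} and Jensen's inequality then give
\begin{align}
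U(\rho\otimes\rho',\sigma\otimes\sigma')&\ge U(\rho,\sigma)\int e^{-L^2/8s^2}d\mu_{\rho',\sigma'}\nonumber\\
&\ge U(\rho,\sigma)\,e^{-(1+s^{-2})\zeta}.\label{eq:step}
\end{align}

Consider any protocol. For a record $\omega$, let $\rho_\omega^{(i)}$ be the receiver's unnormalized state under target $i$. Let $\Xi(\omega)$ be the sum of the quantities \eqref{eq:round} along $\omega$, where $t$ may be chosen separately for each probe. Given $\omega$, the next round tensors on two pairs with the strengths \eqref{eq:round} and then applies an operation that does not depend on the target. By \eqref{eq:step} and monotonicity,
\[
\sum_\omega e^{(1+s^{-2})\Xi(\omega)}\,U\big(\rho^{(1)}_\omega,\rho^{(2)}_\omega\big)
\]
does not decrease from one round to the next. Its initial value is $\chi(0)$.

At the end, discard everything but the record, whose law under target $i$ is $P_i$. By \eqref{eq:chi},
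\[
\sum_\omega U\big(P_1(\omega),P_2(\omega)\big)\le e^{s^2/2}\sum_\omega\min\{P_1(\omega),P_2(\omega)\}.
\]
The last sum is at most $|S|$ times the error probability. If $\Xi(\omega)\le\Xi$ for every protocol and record, we obtain $2|S|P_e\ge\exp[-s^2-(1+s^{-2})\Xi]$. Choosing $s^2=\sqrt\Xi$ proves the following bound.

\begin{theorem}\label{th:oneshot}
Assume \eqref{eq:range}. Suppose that in every admissible protocol one can assign $t\in[\delta,1]$ to each probe so that $\sum J(f_t)/t\le E_*$ along every record. Then
\begin{gather}
P_e\ge\frac{1}{2|S|}\,e^{-\Xi-2\sqrt\Xi},\\
\Xi=\Delta^2\left[\frac{E_*}{4(1-\delta)^2N_B}+\frac{10\kappa M}{\delta^2}\right].
\end{gather}
For a store $\mathfrak S$, the choice $t=1$ and \eqref{eq:J} give $E_*=\Lambda(\mathfrak S)E$.
\end{theorem}

Relative to the benchmark,
\begin{equation}
\frac{\Xi}{M\xi_C}=\frac{E_*/E}{(1-\delta)^2}+\frac{40\kappa N_B}{\delta^2N_S}.\label{eq:ratio}
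\end{equation}
The second term accounts for the thermal shadow. It vanishes when $\kappa\in o(N_S/N_B)$, one of the scaling conditions of \cite{Cox24}. Taking the limits in \eqref{eq:adv} and then $\delta\to0$ gives $\Adv\le\Lambda(\mathfrak S)$.

\section{Perturbative Analysis of the Achievable Exponent}\label{sec:achieve}
Fix an $m$-mode probe with bounded photon number and $\bar n>0$, together with its storage channel. Put
\begin{gather*}
\rho=\int f\,d\gamma,\qquad X_\ell=\int z_\ell f\,d\gamma=\Nc[\hat a_\ell\psi,\psi],\\
W=\sum_\ell G_\rho(X_\ell),
\end{gather*}
where the signal is counted as part of the reference in $[\hat a_\ell\psi,\psi]$. Every $f(z)$ is supported inside the support of $\rho$, so we may take $\rho>0$. Once $N_S\le\bar n/m$, the budgets \eqref{eq:budget} allow $\lfloor E/\bar n\rfloor$ repetitions of this probe.

Let the receiver heterodyne all sorted modes and divide the outcomes by $\sqrt{N_B+1}$. Put $k_i=K_i/\sqrt{N_B+1}$. Checking on coherent inputs shows that the result can be generated by drawing $y_\ell\sim\CN(z_\ell k_i,I-K_iK_i^\dagger)$ given $z$.

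Partition the values of $y$ into finitely many cells $\Omega$ of positive measure, and let $y^\Omega$ be the mean of $\gamma$ conditioned on $\Omega$. The unnormalized idler state in cell $\Omega$ is a smooth function of $K_i$ near zero. Expanding the Gaussian kernel gives
\[
F^{(i)}_\Omega=\gamma(\Omega)\Big[\rho+\sum_\ell\big((y^{\Omega\dagger}_\ell k_i)X_\ell+\text{h.c.}\big)\Big]+O(\kappa).
\]
The Chernoff exponent of the states $\bigoplus_\Omega F_\Omega^{(i)}$ and $\bigoplus_\Omega F_\Omega^{(j)}$ is at least their Bhattacharyya exponent. Since $-\ln x\ge1-x$, that exponent is at least
\begin{multline}
\frac12\sum_\Omega\Big\|\sqrt{F^{(i)}_\Omega}-\sqrt{F^{(j)}_\Omega}\Big\|_2^2\\
=\frac18\sum_\Omega\gamma(\Omega)\,G_\rho(D_\Omega)+o(\kappa),\label{eq:pert}
\end{multline}
where $D_\Omega=\sum_\ell y_\ell^{\Omega\dagger}(k_i-k_j)X_\ell+\text{h.c.}$ This step differentiates the square root at a positive definite matrix, as in \cite{Grace22,Cox24}.

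As the partition is refined, $y^\Omega\to y$ in $L^2(\gamma)$. The numbers $y_\ell^\dagger(k_i-k_j)$ are independent circular Gaussians, so the sum on the right of \eqref{eq:pert} tends to $2\|k_i-k_j\|^2W$.

By Li's theorem \cite{Li16}, the optimal error exponent for many copies of one of finitely many finite-dimensional states is the smallest pairwise Chernoff exponent. To leading order in $\kappa$, the exponent per repetition can therefore be brought arbitrarily close to $\Delta^2W/[4(N_B+1)]$. Hence
\begin{equation}
\Adv\ge W/\bar n .\label{eq:achieve}
\end{equation}

Given $\Nc$ and unit vectors $\Psi,\Phi$, choose
\[
|\psi\rangle=\sqrt{1-x}\,|0\rangle\Psi+\sqrt x\,|1\rangle\Phi .
\]
Then $\bar n=x$ and $X_1=\sqrt{x(1-x)}\,\Nc[\Phi,\Psi]$, while $\rho\to\Nc[\Psi,\Psi]$ as $x\to0$. By lower semicontinuity, $\liminf W/\bar n$ is at least the ratio in \eqref{eq:Lambda}. This matches the converse.

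\begin{theorem}\label{th:store}
In the model of Section~\ref{sec:setup}, for every library and every store $\mathfrak S$, the optimal advantage \eqref{eq:adv} is $\Adv=\Lambda(\mathfrak S)$. It can be approached without feedback.
\end{theorem}

For example, suppose that every channel in the store remains completely positive when followed by transposition. Then \eqref{eq:R} also holds with $p_j$ in place of $p_k$. Since $4/(\sqrt{p_j}+\sqrt{p_k})^2\le(1/p_j+1/p_k)/2$, we get $\Adv=1$. Entanglement with positive partial transpose thus gives no advantage here, and neither does any probe without an idler.

\section{Advantage with a Lossy Line}\label{sec:loss}
We now evaluate \eqref{eq:Lambda} for the lossy line. The supremum runs over all multimode encodings, so the bound must not depend on the number of modes. It comes from the fact that the light lost from the line could have supplied other receivers equally well.

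First let $\eta=a/b$, with integers $a,b$ and $1/4\le\eta\le1/2$. Fix $\Psi,\Phi$ and put $F=\Nc[\Psi,\Psi]$ and $X=\Nc[\Phi,\Psi]$. Split every idler mode into $b$ equal parts on beam splitters with vacuum inputs, and keep the names $\Psi,\Phi$ for the resulting vectors. For each $a$-element set $T\subset\{1,\dots,b\}$, recombining the parts in $T$ realizes the channel $\Nc$.

For an operator $O$ on the output of $\Nc$, extended by zero above the photon cutoff, let $O_T$ be its copy on these recombined modes. Put $v_T=O_T\Psi$, and let $\bar v$ be the average of the $v_T$. For every $T$,
\begin{equation}
\Tr O^\dagger X=\langle v_T,\Phi\rangle,\quad
\|v_T\|^2=V:=\sum_{j,k}p_k|O_{jk}|^2,\label{eq:vT}
\end{equation}
where the entries are taken in the eigenbasis of $F$.

Let $u$ be the average of $\langle v_T,v_{T'}\rangle$ over ordered pairs of disjoint sets. These pairs are the edges of the Kneser graph, whose normalized adjacency matrix has least eigenvalue $-a/(b-a)=-\eta/(1-\eta)$ \cite{Lov79}. We argue as in the spectral proof of the Erd\H{o}s--Ko--Rado theorem given there. Separating the $v_T$ into their mean and their fluctuation gives
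\[
u\ge\|\bar v\|^2-\frac{\eta}{1-\eta}\big(V-\|\bar v\|^2\big),
\]
or equivalently
\begin{equation}
\|\bar v\|^2\le\eta V+(1-\eta)u .\label{eq:kneser}
\end{equation}

To bound $u$, fix disjoint $T,T'$ and consider the sesquilinear form $\beta(O,O')=\langle O_T\Psi,O'_{T'}\Psi\rangle$. By the Cauchy--Schwarz inequality, it has norm at most one when matrix entries carry the $\ell^2$ weights $p_k$. Operators on $T$ and $T'$ commute, so also
\[
\beta(O,O')=\big\langle (O'_{T'})^\dagger\Psi,\;O_T^\dagger\Psi\big\rangle .
\]
Thus $\beta$ has norm at most one for the weights $p_j$ as well. By interpolation of weighted $\ell^2$ spaces \cite{SW58}, it has norm at most one for the geometric-mean weights $\sqrt{p_jp_k}$. Zero weights are handled by adding $\varepsilon$ to every $p_j$ and letting $\varepsilon\to0$. Therefore
\[
|u|\le\sum_{j,k}p_j|O_{jk}|^2,\qquad |u|\le\sum_{j,k}\sqrt{p_jp_k}\,|O_{jk}|^2,
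\]
and consequently
\begin{align}
D&:=\big\|\sqrt F\,O+O\sqrt F\big\|_2^2\nonumber\\
&=\sum_{j,k}\big(p_k+p_j+2\sqrt{p_jp_k}\big)|O_{jk}|^2\ge V+3|u| .\label{eq:D}
\end{align}

Since $\eta\ge1/4$, we have $1-\eta\le3\eta$. Equations \eqref{eq:kneser} and \eqref{eq:D} then give $\|\bar v\|^2\le\eta D$. Averaging \eqref{eq:vT} over $T$ gives $|\Tr O^\dagger X|\le\sqrt{\eta D}\,\|\Phi\|$. By \eqref{eq:Gvar},
\[
G_F(X)\le\sup_{D\ge0}\Big\{2\sqrt{\eta D}\,\|\Phi\|-\frac D4\Big\}=4\eta\|\Phi\|^2 .
\]
So $\Lambda\le4\eta$ for rational $\eta\in[1/4,1/2]$.

Moreover, $\Lambda$ is nondecreasing in $\eta$, because extra loss at the input can be dilated and absorbed into $\Psi$ and $\Phi$. This extends the bound to all $\eta\in[1/4,1/2]$ and gives $\Lambda=1$ for $\eta\le1/4$.

For the lower bound, take the Fock states $\Psi=|0\rangle$ and $\Phi=|1\rangle$. Then $F=|0\rangle\langle0|$ and $X=\sqrt\eta\,|1\rangle\langle0|$, so $G_F(X)=4\eta$. This recovers the known performance of weak TMSV.

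When $\eta>1/2$, use the threshold codes of \cite{CGL99}. For every $a$, they encode a qubit into $2a-1$ finite-dimensional shares, any $a$ of which suffice for exact recovery. Represent each share by one photon in a set of modes. Loss then erases each share independently with probability $1-\eta$, and the output reveals which shares were erased.

Let $\Psi,\Phi$ be orthonormal codewords. Then $F$ and $X$ are block diagonal in the erasure pattern. On a pattern with at least $a$ survivors, their blocks are $|0\rangle\langle0|\otimes\sigma$ and $|1\rangle\langle0|\otimes\sigma$ up to an isometry, where $\Tr\sigma$ is the probability of the pattern. Such a block contributes $4\Tr\sigma$ to $G_F(X)$. By the law of large numbers, these patterns have total probability tending to one as $a\to\infty$. Hence $\Lambda=4$, and Theorem~\ref{th:store} gives our main result.

\begin{theorem}\label{th:loss}
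In the model of Section~\ref{sec:setup}, for every library, the optimal advantage \eqref{eq:adv} with a lossy line of efficiency $\eta$ is
\begin{equation}
\Adv(\eta)=\begin{cases}1,&0\le\eta\le1/4,\\ 4\eta,&1/4\le\eta\le1/2,\\ 4,&1/2<\eta\le1.\end{cases}
\end{equation}
\end{theorem}

A warm line that adds $\nu<\eta$ thermal photons per mode equals a quantum-limited amplifier of gain $\eta/(\eta-\nu)$ followed by pure loss of transmissivity $\eta-\nu$. The amplifier can be absorbed into the probe. The advantage is therefore at most $\Adv(\eta-\nu)$, and there is none when $\eta-\nu\le1/4$.

\section{Advantage with a Finite Register}\label{sec:size}
Consider a round in which a $d$-dimensional idler is stored perfectly. By mixing the probe with an arbitrarily small amount of $|0\rangle\langle0|\otimes I/d$, we may assume $f\ge\varepsilon I$ for some $\varepsilon>0$. All integrands below are then smooth and of polynomial growth.

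The conditional entropy of the idler given the blurred outcome is
\[
\mathcal H(t)=\int\big(\Tr f_t\,\ln\Tr f_t-\Tr f_t\ln f_t\big)\,d\gamma\in[0,\ln d].
\]
For $F>0$ define
\[
B_F(X)=\sum_{j,k}\frac{\ln p_j-\ln p_k}{p_j-p_k}|X_{jk}|^2,\quad
X^\circ=X-\frac{\Tr X}{\Tr F}F,
\]
with weight $1/p_j$ when $p_j=p_k$. The forms $G_F$, $R_F$ and $B_F$ all have diagonal weights $1/p_j$. For each of them, the value at $X$ therefore equals the value at $X^\circ$ plus $|\Tr X|^2/\Tr F$.

Equation \eqref{eq:ft} says that $f_t=t^{\mathsf D/2}f$, so $\partial_tf_t=\mathsf Df_t/(2t)$. Integrating by parts with the polarized form of \eqref{eq:form2},
\begin{align}
-\mathcal H'(t)&=\frac1{2t}\int\Tr\big[(\ln f_t-\ln\Tr f_t)\,\mathsf Df_t\big]d\gamma\nonumber\\
&=\frac1t\sum_\ell\int B_{f_t}\big((\dbar_\ell f_t)^\circ\big)\,d\gamma .\label{eq:debruijn}
\end{align}
This is an identity of de~Bruijn type; see \cite{KS14,DT18} for related quantum versions.

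Next, absorb the variable $z'$ of \eqref{eq:ft} into the reference system. Differentiating in $\bar z_\ell$ produces a factor $\sqrt t$, so \eqref{eq:R} and \eqref{eq:energy} give
\begin{equation}
\sum_\ell\int R_{f_t}(\dbar_\ell f_t)\,d\gamma\le t\,\bar n .\label{eq:Rt}
\end{equation}

Suppose that $\lambda\ge1$ and $c\ge0$ satisfy
\begin{equation}
w(x):=\frac4{(1+\sqrt x)^2}\le\lambda+c\,\frac{\ln x}{x-1}\quad\text{for all }x>0.\label{eq:scalar}
\end{equation}
Apply this with $x=p_j/p_k$ to the entries of $X^\circ$, and use $\lambda\ge1$ for the remaining term. We get $G_F(X)\le\lambda R_F(X)+cB_F(X^\circ)$. By \eqref{eq:debruijn} and \eqref{eq:Rt},
\[
J(f_t)/t\le\lambda\bar n-c\,\mathcal H'(t).
\]
The mean value theorem provides $t\in[\delta,1]$ with $-\mathcal H'(t)\le(\ln d)/(1-\delta)$. Conditioning until little entropy is being lost is an idea familiar from information-theoretic de~Finetti theorems \cite{BH13}. Theorem~\ref{th:oneshot} now applies with
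\[
E_*=\Big(\lambda+\frac{c\,q\ln2}{1-\delta}\Big)E,
\]
and \eqref{eq:ratio} gives
\begin{equation}
\Adv\le\lambda+c\,q\ln2 .\label{eq:sizebound}
\end{equation}

We use two choices of $(\lambda,c)$. The first is $\lambda=1$, $c=8/15$, for which $c\ln2<0.37$. Condition \eqref{eq:scalar} is immediate for $x\ge1$. For $x<1$, the substitution $u=(1-\sqrt x)/(1+\sqrt x)$ turns it into
\[
1-\frac1{(1+u)^2}\le\frac8{15}\,\frac{\artanh u}{u},\qquad 0<u<1 .
\]
The left side is concave and the right side is convex. Their tangents at $u=0.65$ show that the left side is at most $0.3433+0.4453u$ and the right side is at least $0.3487+0.4421u$. This proves the inequality.

For the second choice, let $q\ge4$ and $\varphi(b)=4/(1+e^{-b/2})^2$. With $b=(\ln x)/(x-1)$ we have $x\ge e^{-b}$, so $w(x)\le\varphi(b)$. The function $\varphi$ is convex on $[0,\ln4]$ and concave beyond. Let $\lambda+cb$ be its tangent at $b=q\ln2$. The intercept $\lambda$ increases with $q$ and equals $2.56-0.512\ln16>1=\varphi(0)$ at $q=4$. The tangent thus lies above $\varphi$ at zero and on the concave part, and hence everywhere on $[0,\infty)$. Equation \eqref{eq:sizebound} gives $\Adv\le\varphi(q\ln2)=w(2^{-q})$.

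For achievability, compress $m$ TMSV pairs by a cutoff on their total photon number. With $0<x<1$ and multi-indices $\mathbf j$, take
\[
|\psi\rangle\propto\sum_{|\mathbf j|\le N}x^{|\mathbf j|/2}\,|\mathbf j\rangle|\mathbf j\rangle,\qquad d=\binom{m+N}{N}.
\]
Let $p_{\mathbf j}\propto x^{|\mathbf j|}$ be the eigenvalues of the idler state. The nonzero entries of $X_\ell$ are $\sqrt{j_\ell\,p_{\mathbf j}p_{\mathbf j'}}$, where $\mathbf j'$ has one photon fewer in mode $\ell$. Since $p_{\mathbf j}/p_{\mathbf j'}=x$, we get $W=w(x)\bar n$ exactly.

Let $m\to\infty$ with $N/m$ slightly above $x/(1-x)$. By the law of large numbers and Stirling's formula, $(\ln d)/\bar n$ comes arbitrarily close to
\[
\ln\frac1x+\frac{1-x}{x}\ln\frac1{1-x}\ <\ \ln\frac1x+1 .
\]
For $q\ge4$, the choice $x=e\,2^{-q}$ therefore fits in the register, and \eqref{eq:achieve} gives $\Adv\ge w(e\,2^{-q})$.

The choice $x=1/36$ uses fewer than $6.6$ qubits per photon and has $w=144/49$. For $q\le6$, put a fraction $q/6.6$ of the energy in this probe. Put the rest in a coherent state with a high cutoff, which needs no idler and has $W/\bar n$ arbitrarily close to one. Since $W$ is additive over product probes, $\Adv\ge1+(95/49)\,q/6.6\ge1+0.29q$. We have proved the following.

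\begin{theorem}\label{th:size}
In the model of Section~\ref{sec:setup}, for every library, the optimal advantage \eqref{eq:adv} with a register of $q$ qubits per transmitted photon satisfies
\begin{align*}
\Adv&\le1+0.37q\qquad(q\ge0),\\
\Adv&\ge1+0.29q\qquad(0\le q\le6).
\end{align*}
For $q\ge4$ it also satisfies
\[
\frac4{(1+\sqrt e\,2^{-q/2})^2}\le\Adv\le\frac4{(1+2^{-q/2})^2}.
\]
\end{theorem}

\section{Conclusion}
For classification among known targets with one transmitted spatial mode, in the limit of high loss, low brightness and high noise, we have found the optimal QI advantage for any family of finite-dimensional storage channels. It depends on the store and not on the library, and classical feedback does not raise it.

For a passive lossy line, the advantage has two sharp thresholds. As an illustration, take fiber with loss 0.2~dB/km and group velocity two thirds of the speed of light, with all other components ideal. Coding then preserves the factor of four out to a target range of about 11~km, where the advantage drops at once to two. Beyond about 23~km, no probe, code or receiver improves on the coherent-state exponent. Even with noiseless storage, any fixed improvement factor requires a number of stored qubits proportional to the number of photons sent.

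Our bounds for the register do not coincide, and we leave open whether compressed TMSV combined with coherent light is exactly optimal. The exact advantage at finite $N_B$ is also left open.

\end{document}
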